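\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{On the Oracle Complexity of Misspecified Variational Inequalities\\ with Decision-Dependent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
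We consider misspecified variational inequalities (VIs) in closed loop. A monotone operator and nonlinear convex constraints depend on a learned parameter, and the learning problem depends in turn on the decision. Known rates for simultaneous learning and optimization require this feedback to be absent or weak. We allow feedback of any strength and determine the deterministic oracle complexity for every parameter dimension $m$. Finding an $\eps$-KKT point takes $\Theta(\eps^{-1}\log(1/\eps))$ calls if $m=1$ and $\Theta(\eps^{-(2m-2)})$ calls if $m\ge2$, with upper bounds independent of the dimension of the decision. The first bound also holds for any number of parameters when the learning problem is monotone and sees the decision through one scalar, such as total output in a Cournot market. Scalar feedback therefore costs exactly one logarithm over the open-loop rate $\cO(1/K)$. For the Minty gap and infeasibility we also separate the two costs: when $m\ge2$, order $\eps^{-m}$ evaluations of the decision problem and $\eps^{-(2m-2)}$ evaluations of the learning problem are necessary, and one algorithm attains both.
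\end{abstract}

\section{Introduction}
Equilibrium models of markets and networks are commonly written as variational inequalities \cite{FP} whose coefficients are estimated from data. In a \emph{misspecified VI}, the estimate is itself defined by a secondary VI, and the two problems are solved together. Dey, Ahmadi, Yazdandoost Hamedani and Jalilzadeh \cite{Dey} let the parameter enter both a monotone operator and nonlinear constraints. They obtain the rate $\cO(1/K)$ after $K$ iterations, the same as for a known parameter.

In their model, information flows in one direction: the data are fixed, whatever is decided. Their main example shows why one would like to drop this restriction. Firms estimate a demand slope from observed prices and quantities. In a running market those quantities are the firms' own decisions, and unless demand is exactly linear, the fitted slope depends on where the market operates.

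We therefore look for $\theta^*\in\Theta\subseteq\R^m$ and $x^*\in\mathcal X(\theta^*)$ such that
\begin{equation}\label{eq:P}\tag{Closed-loop VI}
\begin{aligned}
F(x^*,\theta^*)^\top(y-x^*)&\ge0&&\forall y\in\mathcal X(\theta^*),\\
H(x^*,\theta^*)^\top(\vartheta-\theta^*)&\ge0&&\forall\vartheta\in\Theta,
\end{aligned}
\end{equation}
where $\mathcal X(\theta)\triangleq\{x\in X\mid f_j(x,\theta)\le0,\ j=1,\dots,J\}$ and $X\subseteq\R^n$. The problem of \cite{Dey} has $H$ independent of $x$. The choice $H(x,\theta)=\theta-c(x)$, with $c:X\to\Theta$, gives aggregative games and quasi-variational inequalities whose constraints move with $c(x)$. Once $H$ depends on $x$, the joint problem need not be monotone, its solution set may be disconnected, and there is no fixed target for the learner to approach. We ask which rate is then possible.

\subsection{Literature Review}
\textbf{Learning without feedback.} Coupled schemes have been analyzed for monotone VIs \cite{AS}, stochastic VIs \cite{JS}, conic programs \cite{AAS} and nonlinearly constrained VIs \cite{Dey}. In each case the learner converges on its own and its error is treated as a perturbation. The order $1/K$ is optimal even for bilinear problems with known parameters \cite{OX}. Jiang, Shanbhag and Meyn \cite{JSM} learn a Cournot parameter from prices generated by play and prove asymptotic convergence when the demand model contains the truth.

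\textbf{Decision-dependent data.} Solutions of \eqref{eq:P} are analogous to Berk--Nash equilibria \cite{EP,ZH} and performatively stable points \cite{Perdomo,Narang}. The standard rates for the latter, like those for quasi-variational inequalities \cite{NS}, assume strong monotonicity and feedback weak enough to give a contraction. Anagnostides et al.\ \cite{Ana} show that slightly beyond this threshold the problem is PPAD-hard and needs exponentially many queries in the dimension. Efficient algorithms exist for the weaker notion of a stable mixture \cite{FarP}.

\textbf{Low-dimensional fixed points.} A discrete Brouwer problem on a grid of side $N$ in dimension $m\ge2$ takes $\Theta(N^{m-1})$ queries \cite{HPV,CD,CT}. Searching over a low-dimensional aggregate is a classical idea, used for Cournot games \cite{MSS}, summarization games \cite{KM} and low-rank bimatrix games \cite{KT,Adsul}. In those works the inner problem has a special structure and is solved exactly. Here it is a general monotone VI, whose solution is costly to compute and may jump with the parameter.

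\subsection{Research Gap and Our Contribution}
We know of no complexity analysis of \eqref{eq:P} for a general monotone $F$ and unrestricted feedback. Existing tools give the following baseline. Tikhonov regularization makes the decision an $\cO(1/\eps)$-Lipschitz function of the parameter. A Brouwer search that solves one VI per trial parameter then uses $\cO(\eps^{-(2m-1)}\log(1/\eps))$ calls for $m\ge2$, and $\cO(\eps^{-1}\log^2(1/\eps))$ calls for $m=1$. The known lower bounds give only $\Omega(\eps^{-1}+\eps^{-(m-1)})$.

We close this gap for every $m$ by improving both sides (Theorems \ref{thm:upper} and \ref{thm:lower}). The algorithm solves the decision problem at a few parameters and fills in approximate solutions between them, either by interpolation or along extragradient trajectories. Theorem \ref{thm:scalar} treats scalar feedback with any number of parameters and does not need strongly monotone learning. Table \ref{tab} compares these results with earlier work.

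\begin{table}[H]\centering\footnotesize
\caption{Rates with and without feedback. In the last two rows, $K$ counts all oracle calls and the error is the KKT residual.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
Reference&Decision problem&Learned constraints&Feedback&Rate\\\hline
\cite{AS}&monotone VI&no&none&asymptotic\\\hline
\cite{AAS}&convex program&yes&none&$\cO(\log K/K)$\\\hline
\cite{Dey}&monotone VI&yes&none&$\cO(1/K)$\\\hline
\cite{Perdomo,Narang}&strongly monotone&no&weak&linear\\\hline
\textbf{This work}&monotone VI&yes&any strength, scalar&$\Theta(\log K/K)$\\\hline
\textbf{This work}&monotone VI&yes&any strength, $m\ge2$&$\Theta(K^{-1/(2m-2)})$\\\hline
\end{tabular}
\end{table}

\subsection{Motivating Example}
\paragraph{Cournot competition with a locally fitted demand curve:} We modify the market of \cite{Dey}. Firm $i$ produces $x_i\in[0,\mathrm{Cap}_i]$ at a smooth convex cost $c_i$, and total output is $s=\sum_ix_i$. The true inverse demand $P$ is Lipschitz but otherwise arbitrary. The firms use the model $a-bs$ and fit $b$ to prices observed at quantities $s+d_t$ around the operating point, by minimizing
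\[
\mathcal L(b;s)=\tfrac12\sum_t\big(P(s+d_t)-a+b(s+d_t)\big)^2 .
\]
A regulator caps the modeled price at $a-\delta$.

\paragraph{Formulation as a closed-loop VI:} Take $\theta=b\in[\underline b,\overline b]$ with $\underline b>0$, and set
\[
F_i=c_i'(x_i)+b(s+x_i)-a,\qquad f=\delta-bs,\qquad H=\partial_b\mathcal L(b;s).
\]
Our assumptions hold if $\underline b\sum_i\mathrm{Cap}_i>\delta$. We obtain the rate $\cO(\log K/K)$ however far $P$ is from linear. By Theorem \ref{thm:scalar}, the rate is unchanged if the intercept is fitted too.

\paragraph{Outline of the paper:} Section \ref{sec:pre} fixes the model and Section \ref{sec:alg} describes the method. Sections \ref{sec:up} and \ref{sec:low} state the upper and lower bounds, which are proved in the Appendix.

\section{Preliminaries and Assumptions}\label{sec:pre}
\paragraph{Notation.} Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. We write $\Pi_C$ for the projection onto a closed convex set $C$, $\cN_C$ for its normal cone, and $\mathbf Jf$ for the Jacobian of $f=(f_1,\dots,f_J)$ in $x$. Constants in $\cO(\cdot)$ may depend on $m$, $J$ and the numbers $L,D,\sigma$ below, but not on $n$ or $\eps$. The tolerance $\eps$ is always sufficiently small.

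\begin{assumption}\label{ass}
There are known constants $L,D,\sigma>0$ with the following properties.
\begin{enumerate}
\item[(i)] $X$ and $\Theta$ are nonempty compact convex sets of diameter at most $D$.
\item[(ii)] For each $\theta\in\Theta$, $F(\cdot,\theta)$ is monotone and each $f_j(\cdot,\theta)$ is convex and differentiable.
\item[(iii)] On $X\times\Theta$, the maps $F,H,f,\mathbf Jf$ are $L$-Lipschitz, and $\|F\|,\|H\|,\|\mathbf Jf\|\le L$.
\item[(iv)] For each $\theta\in\Theta$, some $\hat x\in X$ satisfies $f_j(\hat x,\theta)\le-\sigma$ for all $j$.
\end{enumerate}
\end{assumption}
We assume no monotonicity of $H$. Slater's condition is imposed on all of $\Theta$, whereas \cite{Dey} needs it only at $\theta^*$, because the relevant parameter is no longer determined in advance.

A \emph{decision call} returns $(F,f,\mathbf Jf)$ at a point of $X\times\Theta$, and a \emph{learning call} returns $H$ at such a point. The sets $X$ and $\Theta$ are known. Only oracle calls are counted.

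\begin{definition}\label{def}
Let $(x,\theta)\in X\times\Theta$ satisfy $\dist(0,H(x,\theta)+\cN_\Theta(\theta))\le\eps$. The pair is an \emph{$\eps$-KKT point} if it comes with $\lambda\in\R^J_+$ such that
\begin{equation}\label{eq:kkt}
\dist\big(0,F(x,\theta)+\mathbf Jf(x,\theta)^\top\lambda+\cN_X(x)\big)\le\eps,\qquad
\dist\big(0,-f(x,\theta)+\cN_{\R^J_+}(\lambda)\big)\le\eps .
\end{equation}
It is an \emph{$\eps$-weak solution} if $\mathbf 1^\top[f(x,\theta)]_+\le\eps$ and $\sup_{y\in\mathcal X(\theta)}F(y,\theta)^\top(x-y)\le\eps$.
\end{definition}

To handle the constraints, put $B\triangleq1+(LD+1)/\sigma$ and $Z\triangleq X\times\{\lambda\ge0\mid\mathbf 1^\top\lambda\le B\}$. For $z=(x,\lambda)\in Z$ define
\[
G(z,\theta)\triangleq\big(F(x,\theta)+\mathbf Jf(x,\theta)^\top\lambda,\,-f(x,\theta)\big),\qquad
\res(z,\theta)\triangleq\dist\big(0,G(z,\theta)+\cN_Z(z)\big).
\]
The map $G$ is monotone in $z$ and $\cO(1)$-Lipschitz on $Z\times\Theta$.

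\begin{proposition}\label{prop}
Fix $\theta\in\Theta$ and $\eta>0$ with $\eta\diam Z\le1$.
\begin{enumerate}
\item[(a)] If $\res(z,\theta)\le\eta$, then \eqref{eq:kkt} holds with tolerance $\eta$.
\item[(b)] If $(\bar x,\bar\lambda)$ is a convex combination of such points, then $\mathbf 1^\top[f(\bar x,\theta)]_+\le\sqrt J\eta$ and
\[
F(y,\theta)^\top(\bar x-y)\le\eta\diam Z+B\,\mathbf 1^\top[f(y,\theta)]_+\qquad\forall y\in X.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For $y\in X$, the residual bound and convexity of $f$ give
\begin{equation}\label{eq:test}
\eta\diam Z\ge\ip{G(z,\theta)}{z-(y,0)}\ge F(x,\theta)^\top(x-y)-\lambda^\top f(y,\theta).
\end{equation}
Taking $y=\hat x$ shows that $\mathbf 1^\top\lambda\le B-1$. Thus $\cN_Z(z)=\cN_X(x)\times\cN_{\R^J_+}(\lambda)$, which proves (a) and gives $\|[f(x,\theta)]_+\|\le\eta$. For a single point, (b) now follows from \eqref{eq:test} and monotonicity of $F$. Both inequalities in (b) are convex in $\bar x$.
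\end{proof}

\section{Proposed Method}\label{sec:alg}
We first translate and rescale by constants so that $0\in\Theta$, both $Z$ and $\Theta$ have diameter at most $1$, the maps $G$ and $H$ are $1$-Lipschitz, and $\|H\|\le1$. Here $H$ is viewed as a function of $(z,\theta)$. It suffices to reach accuracy $\cO(\eps)$ when $1/\eps$ is a power of $4$. Fix $z_0\in Z$.

The learning problem is encoded by Robinson's normal map \cite{Rob}. For $w$ in the cube $Q\triangleq[-4,4]^m$, let
\[
\theta_w\triangleq\Pi_\Theta(w),\qquad h(z,w)\triangleq H(z,\theta_w)+w-\theta_w .
\]
We abbreviate $G(z,\theta_w)$ and $\res(z,\theta_w)$ to $G(z,w)$ and $\res(z,w)$. Both are $1$-Lipschitz in $w$. The map $h$ is $\cO(1)$-Lipschitz, and
\begin{equation}\label{eq:h}
h(z,w)\in H(z,\theta_w)+\cN_\Theta(\theta_w),\qquad\|h(z,w)-w\|\le2 .
\end{equation}
Our task is to make $\res(z,w)$ and $\|h(z,w)\|$ small at the same point.

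The decision can move by a constant while $w$ moves by $\eps$, so we use two grids on $Q$. The \emph{coarse grid} has mesh $\eps$. The \emph{fine grid} has mesh $\eps/T$, where $T=C_0/\eps$ and $C_0$ is a sufficiently large absolute power of two. A rule assigns a point $z_p\in Z$ to each fine grid point $p$. All quantities are computed when first needed and then kept fixed.

\paragraph{Rule A (weak solutions).} At each coarse vertex $v$, compute $z_v$ with $\res(z_v,v)\le\eps$. Define $z_p$ by multilinear interpolation.

\paragraph{Rule B (KKT points, $m\le2$).} Compute $z_v$ as in Rule A. Averages need not have residual $\cO(\eps)$, so along a coarse edge $[v,v']$ we use a \emph{bridge}: a sequence of $T+1$ points from $z_v$ to $z_{v'}$ with residuals and steps $\cO(\eps)$. Lemma \ref{lem:bridge}, applied to $G(\cdot,v)$, constructs it; the last point is repeated if necessary.

If $m=2$, we also fill in coarse cells. In the cell with center $c$, write $p=c+\frac\eps2\varrho b$ with $\varrho\in[0,1]$ and $\|b\|_\infty=1$. Let $y(b)$ be the bridge point at a fine boundary point nearest to $c+\frac\eps2b$, and put
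\begin{equation}\label{eq:cone}
q_p\triangleq z_0+\varrho\,(y(b)-z_0),\qquad\beta_p\triangleq\frac{1-\varrho}\eps,\qquad\Psi_p\triangleq\mathcal R_{\beta_p}(q_p).
\end{equation}
Here $\mathcal R_\beta=(I+\beta(G(\cdot,c)+\cN_Z))^{-1}$ and $\mathcal R_0=I$. On the boundary of the cell, $\Psi_p=z_p$. In its interior, compute $z_p\in Z$ within $\eps$ of $\Psi_p$.

\paragraph{Rule C (KKT points, $m\ge3$).} At each vertex $v$ of a \emph{medium grid} of mesh $\eps^{3/2}$, compute $z_v$ and $u_v$ with
\begin{equation}\label{eq:tik}
u_v\in G(z_v,v)+\cN_Z(z_v),\qquad\|u_v+\eps(z_v-z_0)\|\le\eps^{3/2}.
\end{equation}
Define $z_p$ by multilinear interpolation on this grid.

\medskip
The outer search is the classical divide-and-conquer method for Brouwer problems \cite{HPV,CD}. Let $\hat h$ be the piecewise affine interpolant of the values $h_p\triangleq h(z_p,p)$ on the Kuhn triangulation of the fine grid. Its degree at $0$ on a box is a signed count over boundary simplices, so it is determined by the values on the boundary of the box.

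\begin{algorithm}[H]
\caption{Degree bisection for the closed-loop VI}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps$ and one of Rules A, B, C.
\State Set $Q'\gets Q$ and compute $z_p,h_p$ at the fine points of $\partial Q$.
\While{$Q'$ is larger than one fine cell}
\State Cut $Q'$ in half, taking the coordinates in cyclic order.
\State Compute $z_p,h_p$ at the fine points of the cut. If $\hat h$ has a zero on the cut, leave the loop.
\State Replace $Q'$ by a half on which $\hat h$ has nonzero degree.
\EndWhile
\State Among the points visited, select $p$ with the least $\|h_p\|$.
\State \textbf{Output:} $(z_p,\theta_p)$ under Rule A, and $(\Pi_Z[z_p-G(z_p,p)],\theta_p)$ under Rules B and C.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:up}
The first three lemmas concern a monotone map $A$ on an arbitrary compact convex set $Z$ of diameter at most $1$. We write $\res_A(z)=\dist(0,A(z)+\cN_Z(z))$, and a solution is a point where this vanishes. Lemmas \ref{lem:eg} and \ref{lem:solve} are known. In particular, the monotonicity of the residual is due to Cai, Oikonomou and Zheng \cite{COZ}, and the solver uses recursive regularization \cite{AZ,CL}. We give short proofs in Appendix \ref{app:tools}.

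\begin{lemma}[Extragradient step]\label{lem:eg}
Let $A$ be $\ell$-Lipschitz and $\mu$-strongly monotone, $0\le\mu\le\ell$, with solution $z^*$. For $z\in Z$ put $z^\circ=\Pi_Z[z-\frac1{4\ell}A(z)]$, $z^+=\Pi_Z[z-\frac1{4\ell}A(z^\circ)]$ and $z^\sharp=\Pi_Z[z-\frac1\ell A(z)]$. Then
\begin{enumerate}
\item[(a)] $\res_A(z^+)\le\res_A(z)$ and $\|z^+-z\|\le\res_A(z)/\ell$;
\item[(b)] $\|z^+-z^*\|^2\le(1-\frac\mu{4\ell})\|z-z^*\|^2$;
\item[(c)] $\res_A(z^\sharp)\le2\ell\|z-z^\sharp\|$, and $\|z-z^\sharp\|\le3\|z-y\|+\res_A(y)/\ell$ for every $y\in Z$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Inner solver]\label{lem:solve}
Let $A$ be $2$-Lipschitz and $0<\tau\le1$. Given $R$ and a point of $Z$ within distance $R$ of a solution, $\cO(1/\tau)$ evaluations of $A$ suffice to find $z$ with $\res_A(z)\le\tau R$.
\end{lemma}

The next lemma joins two approximate solutions by a whole chain of approximate solutions, at the cost of computing one.

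\begin{lemma}[Bridge]\label{lem:bridge}
Let $A$ be $1$-Lipschitz and let $z,z'\in Z$ have residuals $\cO(\eps)$. With $\cO(1/\eps)$ evaluations of $A$, one can compute a sequence of $\cO(1/\eps)$ points of $Z$ that starts at $z$ and ends at $z'$, in which all residuals and all steps are $\cO(\eps)$.
\end{lemma}

We turn to the outer search. It needs only the continuity property
\begin{equation}\label{eq:cont}
\|z_p-z_{p'}\|=\cO(\eps)\quad\text{for visited corners $p,p'$ of a common fine cell.}
\end{equation}

\begin{lemma}[Outer search]\label{lem:search}
Under \eqref{eq:cont}, Algorithm \ref{alg} selects $p$ with $\|h_p\|=\cO(\eps)$. For any grid of mesh $s\le1$, the set $\partial Q$ and the cuts together meet $\cO(s^{-(m-1)}+\log(1/\eps))$ cells.
\end{lemma}

\begin{lemma}[Quality of the rules]\label{lem:rules}
All three rules satisfy \eqref{eq:cont}. Under Rules B and C, each $z_p$ is within $\cO(\eps)$ of a point $y\in Z$ with $\res(y,p)=\cO(\eps)$.
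\end{lemma}

These three lemmas are proved in Appendix \ref{app:rules}. Together they give the main upper bound.

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption \ref{ass}, Algorithm \ref{alg}, run with a constant multiple of $\eps$, has the following guarantees.
\begin{center}\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}\hline
Dimension&Rule&Output&Decision calls&Learning calls\\\hline
$m=1$&B&$\eps$-KKT point&$\cO(\eps^{-1}\log(1/\eps))$&$\cO(\log(1/\eps))$\\\hline
$m=2$&B&$\eps$-KKT point&$\cO(\eps^{-2})$&$\cO(\eps^{-2})$\\\hline
$m\ge3$&C&$\eps$-KKT point&$\cO(\eps^{-(3m-1)/2})$&$\cO(\eps^{-(2m-2)})$\\\hline
$m\ge2$&A&$\eps$-weak solution&$\cO(\eps^{-m})$&$\cO(\eps^{-(2m-2)})$\\\hline
\end{tabular}
\end{center}
Every output is an $\eps$-weak solution. For $m\ge2$, the total number of calls is $\cO(\eps^{-(2m-2)})$.
\end{theorem}

The dependence on $m$ disappears when the feedback passes through a scalar.

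\begin{theorem}[Scalar feedback]\label{thm:scalar}
Let Assumption \ref{ass} hold with $H(x,\theta)=H_0(s(x),\theta)$. Suppose that $s$ is $L$-Lipschitz with values in a known compact interval $\mathcal I$ of length at most $LD$, and that $H_0$ is $L$-Lipschitz on $\mathcal I\times\Theta$ and monotone in $\theta$. Then an $\eps$-KKT point can be computed with $\cO(\eps^{-1}\log(1/\eps))$ decision calls and evaluations of $H_0$ and $s$. The constant depends on neither $n$ nor $m$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:upper}.

\begin{remark}
By Proposition \ref{prop}(b), our outputs also have gap at most $(1+B)\eps$ against all $y\in X$ with $\mathbf 1^\top[f(y,\theta)]_+\le\eps$. This is the relaxed gap of \cite{Dey}. We measure errors at the returned parameter, since $\theta^*$ need not be unique. If $H$ is strongly monotone and independent of $x$, as in \cite{Dey}, the returned parameter is within $\cO(\eps)$ of $\theta^*$.
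\end{remark}

\section{Matching Lower Bounds}\label{sec:low}
The bounds above cannot be improved by removing the constraints or by restoring the strong monotonicity of the learning problem.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $m$ there are constants $L,D$ for which the following holds. Consider the instances satisfying Assumption \ref{ass} with $J=0$ and with $H(x,\cdot)$ $1$-strongly monotone for every $x$.
\begin{enumerate}
\item[(i)] A randomized algorithm that finds an $\eps$-weak solution of each instance with probability at least $2/3$ needs, in the worst case, $\Omega(\eps^{-(2m-2)})$ learning calls if $m\ge2$ and $\Omega(\log(1/\eps))$ if $m=1$. This holds even if $n=4m$ and $F$ is known.
\item[(ii)] A deterministic algorithm that finds an $\eps$-weak solution of each instance needs, in the worst case, $\Omega(\eps^{-m})$ decision calls if $m\ge2$ and $\Omega(\eps^{-1}\log(1/\eps))$ if $m=1$. This holds with $n$ polynomial in $1/\eps$, even if $H$ is known and has the form $\theta-Cx$ for a matrix $C$.
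\end{enumerate}
\end{theorem}

Appendices \ref{app:H} and \ref{app:F} contain the proof. In (i), the decision winds rapidly as the parameter moves, which makes room for a Brouwer problem of side $\eps^{-2}$. In (ii), the Brouwer problem has side $\eps^{-1}$, but reading its values takes order $\eps^{-1}$ decision calls each, on average.

When $J=0$, an $\eps$-KKT point is a $\max\{1,D\}\eps$-weak solution. Theorems \ref{thm:upper} and \ref{thm:lower} therefore show that the deterministic oracle complexity of \eqref{eq:P}, under either criterion, is
\[
\Theta\big(\eps^{-1}\log(1/\eps)\big)\quad\text{if }m=1,\qquad\qquad\Theta\big(\eps^{-(2m-2)}\big)\quad\text{if }m\ge2 .
\]
For $m\ge2$, randomization does not improve this order. For weak solutions, the two call counts are optimal separately. The case $m=1$ of (ii) shows that Theorem \ref{thm:scalar} is optimal as well.

\begin{remark}
The results concern fixed $m$, and except in Theorem \ref{thm:scalar} the constants grow at least exponentially with $m$. Two finer questions remain open. We do not know whether (ii) extends to randomized algorithms. For KKT points with $m\ge3$, if learning calls are free, we only place the number of decision calls between $\eps^{-m}$ and $\eps^{-(3m-1)/2}$.
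\end{remark}

\appendix
\section{Proofs of Lemmas \ref{lem:eg} and \ref{lem:solve}}\label{app:tools}
\begin{proof}[Proof of Lemma \ref{lem:eg}]
Let $\gamma=1/(4\ell)$, and put $a=\gamma A(z)$, $b=\gamma A(z^\circ)$, $c=\gamma A(z^+)$, $p=z-z^\circ$ and $q=z-z^+$. Then $p-a\in\cN_Z(z^\circ)$ and $q-b\in\cN_Z(z^+)$.

(a) Choose $n_0\in\cN_Z(z)$ such that $r_0=a+n_0$ has norm $\gamma\res_A(z)$. The vector $r=q-b+c$ has norm at least $\gamma\res_A(z^+)$. The normal cone inequalities and monotonicity give
\[
\ip{q-b}q\le0,\qquad\ip{c-a}q\le0,\qquad\ip{p-a}{p-q}\le0,\qquad-\ip{n_0}p\le0 .
\]
Their sum is $\ip rq\le\ip pq-\|p\|^2+\ip{r_0}p$. Since $\|r-q\|=\|c-b\|\le\|p-q\|$, we obtain
\[
\|r\|^2\le2\ip rq-2\ip pq+\|p\|^2\le2\ip{r_0}p-\|p\|^2\le\|r_0\|^2 .
\]
Moreover, $z=\Pi_Z[z+n_0]$ gives $\|p\|\le\|r_0\|$, and $\|q-p\|\le\|a-b\|\le\|p\|/4$. This bounds the step.

(b) The projection inequality at $z^+$, together with $\ip{p-a}{p-q}\le0$, gives
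\begin{align*}
\|z^+-z^*\|^2-\|z-z^*\|^2&\le-\|q\|^2-2\ip b{p-q}-2\ip b{z^\circ-z^*}\\
&\le-\|p\|^2-\|p-q\|^2+2\ip{a-b}{p-q}-2\gamma\mu\|z^\circ-z^*\|^2\\
&\le-\tfrac{15}{16}\|p\|^2-2\gamma\mu\|z^\circ-z^*\|^2\le-\gamma\mu\|z-z^*\|^2 .
\end{align*}

(c) The vector $\ell(z-z^\sharp)+A(z^\sharp)-A(z)$ belongs to $A(z^\sharp)+\cN_Z(z^\sharp)$, which gives the first bound. For the second, the map $z\mapsto z-z^\sharp$ is $3$-Lipschitz, and $\|y-y^\sharp\|\le\res_A(y)/\ell$ as in (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:solve}]
Let $y_0$ be the given point and $y_0^*$ a solution within distance $R$. Put $A_0=A$ and $\mu_j=2^{j-1}\tau$ for $1\le j\le k$, where $\mu_k\in(\frac12,1]$. Define $A_j=A_{j-1}+\mu_j(\cdot-y_{j-1})$. This map is $4$-Lipschitz and $\mu_j$-strongly monotone; let $y_j^*$ be its solution. Resolvents are firmly nonexpansive, so $\|y_j^*-y_{j-1}\|\le\|y_{j-1}^*-y_{j-1}\|$.

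By Lemma \ref{lem:eg}(b), $\cO(1/\mu_j)$ steps on $A_j$ from $y_{j-1}$ produce $y_j$ with $\|y_j-y_j^*\|\le\frac14\|y_{j-1}-y_j^*\|$. Hence $\|y_j-y_j^*\|\le4^{-j}R$ and $\|y_j-y_{j-1}\|\le5\cdot4^{-j}R$. Let $z=y_k^\sharp$, computed for $A_k$. Lemma \ref{lem:eg}(c) yields
\[
\res_A(z)\le\res_{A_k}(z)+\sum_{j=1}^k\mu_j\|z-y_{j-1}\|=\cO\Big(4^{-k}R+\sum_j2^j\tau\,4^{-j}R\Big)=\cO(\tau R).
\]
The cost is $\cO(\sum_j1/\mu_j)=\cO(1/\tau)$. Dividing $\tau$ by a constant finishes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{lem:bridge}--\ref{lem:rules}}\label{app:rules}
\begin{proof}[Proof of Lemma \ref{lem:bridge}]
Take $u\in A(z')+\cN_Z(z')$ with $\|u\|=\cO(\eps)$; one evaluation determines such a vector. For each $j\ge0$ with $2^{-j}>\eps$, define
\[
A_j(y)=A(y)-u+\mu_j(y-z'),\qquad\mu_j=(3/2)^j\eps\le1 .
\]
Each $A_j$ is $2$-Lipschitz and $\mu_j$-strongly monotone, with solution $z'$. Start at $z$. In stage $j$, take $\cO(1/\mu_j)$ extragradient steps on $A_j$, enough to halve the distance to $z'$. Throughout stage $j$ this distance is then at most $2^{-j}$. After the last stage it is at most $\eps$, and we append $z'$. The number of steps is $\cO(\sum_j1/\mu_j)=\cO(1/\eps)$.

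By Lemma \ref{lem:eg}(a), the residual for $A_j$ does not increase during stage $j$. Passing from $A_{j-1}$ to $A_j$ raises it by at most $\mu_j2^{-j}=(3/4)^j\eps$. Every iterate $y$ of stage $j$ therefore satisfies
\[
\res_{A_j}(y)\le\res_A(z)+\|u\|+4\eps,\qquad\res_A(y)\le\res_{A_j}(y)+\|u\|+\eps .
\]
Both are $\cO(\eps)$, and Lemma \ref{lem:eg}(a) also bounds the steps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
Interpolation reproduces the identity map, so \eqref{eq:h} gives $\|\hat h(w)-w\|\le2<\|w\|$ on $\partial Q$. The initial degree is therefore $1$. If $\hat h$ has no zero on a cut, the degrees of the two halves add up to the degree of the box, and one of them is nonzero.

The search thus ends with a zero of $\hat h$ on a cut, or in a fine cell all of whose corners have been visited. In both cases $0$ is a convex combination of values $h_p$ at visited corners of one cell. By \eqref{eq:cont} these values differ by $\cO(\eps)$, so each has norm $\cO(\eps)$.

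There are $\cO(\log(1/\eps))$ rounds of $m$ cuts. A cut in round $j\ge0$ has sides at most $8\cdot2^{-j}$, so it meets $\cO(1+(2^{-j}/s)^{m-1})$ cells. Summing over $j$ and adding $\partial Q$ proves the count.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
\emph{Rule A.} Since $\diam Z\le1$, the interpolant is $\cO(1/\eps)$-Lipschitz. The fine mesh is $\cO(\eps^2)$, so \eqref{eq:cont} holds.

\emph{Rule B.} On coarse edges both claims follow from Lemma \ref{lem:bridge}, which settles $m=1$. For $m=2$, fix a coarse cell with center $c$. It suffices to prove both claims with $\Psi_p$ in place of $z_p$. Every bridge point $y$ on the boundary of the cell has $\res(y,c)=\cO(\eps)$.

For interior $p$, the vector $u_p=(q_p-\Psi_p)/\beta_p$ lies in $G(\Psi_p,c)+\cN_Z(\Psi_p)$. The map $I-\mathcal R_\beta$ is nonexpansive, and $\|y-\mathcal R_\beta y\|\le\beta\res(y,c)$. Since $\|q_p-y(b)\|\le1-\varrho=\eps\beta_p$, we get
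\[
\|u_p\|\le\res(y(b),c)+\eps=\cO(\eps).
\]
For boundary $p$, let $u_p$ be the shortest vector of $G(\Psi_p,c)+\cN_Z(\Psi_p)$. In both cases $\res(\Psi_p,p)\le\|u_p\|+\|p-c\|=\cO(\eps)$.

Now let $p,p'$ share a fine cell, with coordinates $(\varrho,b)$ and $(\varrho',b')$. Then $\|\varrho b-\varrho'b'\|_\infty\le2/T$, and hence $|\varrho-\varrho'|\le2/T$ and $\varrho\|b-b'\|_\infty\le4/T$. Walking along the boundary of the cell gives $\|y(b)-y(b')\|=\cO(\eps)(1+T\|b-b'\|_\infty)$. Consequently
\[
\|q_p-q_{p'}\|\le|\varrho-\varrho'|+\varrho\|y(b)-y(b')\|=\cO(\eps),\qquad|\beta_p-\beta_{p'}|\le2 .
\]
Because $q_p=\Psi_p+\beta_pu_p$, we have $\Psi_p=\mathcal R_{\beta_{p'}}(q_p+(\beta_{p'}-\beta_p)u_p)$. Nonexpansiveness now gives $\|\Psi_p-\Psi_{p'}\|\le\|q_p-q_{p'}\|+2\|u_p\|=\cO(\eps)$.

\emph{Rule C.} Let $z^*(w)$ solve the VI for $G(\cdot,w)+\eps(\cdot-z_0)$. Strong monotonicity and \eqref{eq:tik} give
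\begin{equation}\label{eq:warm}
\|z^*(w)-z^*(w')\|\le\|w-w'\|/\eps,\qquad\|z_v-z^*(v)\|\le\sqrt\eps .
\end{equation}
For corners $v,v'$ of one medium cell, it follows that
\[
\|z_v-z_{v'}\|=\cO(\sqrt\eps),\qquad\|u_v-u_{v'}\|=\cO(\eps^{3/2}),\qquad\|u_v\|\le2\eps .
\]
The interpolant is again $\cO(1/\eps)$-Lipschitz, which proves \eqref{eq:cont}.

Write $z_p=\sum_v\alpha_vz_v$ with the interpolation weights, and let $\bar u=\sum_v\alpha_vu_v$. Put
\[
y=\Pi_Z\big[z_p-\tfrac12(G(z_p,p)-\bar u)\big],\qquad d=z_p-y,\qquad u=\bar u+2d+G(y,p)-G(z_p,p).
\]
Then $u\in G(y,p)+\cN_Z(y)$ and $\ip{u-\bar u}d\ge\|d\|^2$. The vector $\tilde u_v=u_v+G(z_v,p)-G(z_v,v)$ lies in $G(z_v,p)+\cN_Z(z_v)$ and is within $\cO(\eps^{3/2})$ of $\bar u$. By monotonicity,
\[
0\le\sum_v\alpha_v\ip{u-\tilde u_v}{y-z_v}=-\ip{u-\bar u}d+\sum_v\alpha_v\ip{\bar u-\tilde u_v}{y-z_v}\le-\|d\|^2+\cO(\eps^{3/2})\big(\|d\|+\sqrt\eps\big).
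\]
Hence $\|d\|=\cO(\eps)$ and $\res(y,p)\le\|\bar u\|+3\|d\|=\cO(\eps)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:scalar}}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Accuracy.} Lemmas \ref{lem:search} and \ref{lem:rules} give $\|h_p\|=\cO(\eps)$, which bounds the learning residual by \eqref{eq:h}. Under Rule A, $z_p$ is a convex combination of points with $\res(z_v,p)=\cO(\eps)$, so Proposition \ref{prop}(b) applies. Under Rules B and C, Lemmas \ref{lem:rules} and \ref{lem:eg}(c) show that the final projection moves $z_p$ by $\cO(\eps)$ and produces residual $\cO(\eps)$. The learning residual remains $\cO(\eps)$, and both parts of Proposition \ref{prop} apply.

\emph{Learning calls.} There is one call per visited fine point. Lemma \ref{lem:search} with $s=\eps/T$ gives the stated counts.

\emph{Decision calls.} A coarse vertex costs $\cO(1/\eps)$ by Lemma \ref{lem:solve}, and so does a bridge by Lemma \ref{lem:bridge}. For $m\ge2$, Rule A needs $\cO(\eps^{-(m-1)})$ vertices by Lemma \ref{lem:search}.

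Under Rule B, the cuts follow the coarse grid until the box is one coarse cell. For $m=1$ we need $\cO(\log(1/\eps))$ vertices and one bridge. For $m=2$ we need $\cO(1/\eps)$ vertices and bridges, and then $\cO(T)$ interior points of one cell. Traverse each interior cut from one end, so that every new point $p$ has a neighbor $p'$ that is already computed. By the proof of Lemma \ref{lem:rules}, $\|z_{p'}-\Psi_p\|=\cO(\eps)$. The point $\Psi_p$ solves the VI for $G(\cdot,c)+(\cdot-q_p)/\beta_p$, whose condition number is at most $1+1/\eps$. By Lemma \ref{lem:eg}(b), $\cO(1/\eps)$ steps from $z_{p'}$ reach distance $\eps$. The total is $\cO(\eps^{-2})$.

Under Rule C, we compute the $\cO(\eps^{-3(m-1)/2})$ vertices of the medium cells that meet $\partial Q$ or a cut. At all times the union of $\partial Q$ and the cuts is connected. We can therefore order the vertices so that each one except the first shares a cell with an earlier one. By \eqref{eq:warm}, the earlier vertex supplies a point within $\cO(\sqrt\eps)$ of $z^*(v)$. Lemma \ref{lem:solve} then achieves \eqref{eq:tik} in $\cO(1/\eps)$ calls. The first vertex costs $\cO(\eps^{-3/2})$. The total is $\cO(\eps^{-(3m-1)/2})$, and $(3m-1)/2\le2m-2$ for $m\ge3$.
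\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Rescale as in Section \ref{sec:alg}, making $H_0$ $1$-Lipschitz too. Call $(a,\theta,z)\in\mathcal I\times\Theta\times Z$ a \emph{state} if $\theta$ has residual $\cO(\eps)$ for $H_0(a,\cdot)$ on $\Theta$ and $\res(z,\theta)=\cO(\eps)$. Its \emph{defect} is $a-s(x)$, where $z=(x,\lambda)$. Given $a$, two applications of Lemma \ref{lem:solve} produce a state at cost $\cO(1/\eps)$. We maintain one state with nonpositive defect and one with nonnegative defect, starting at the two endpoints of $\mathcal I$, and carry out three binary searches.

First, bisect in $a$ until the two states $(a,\theta,z)$ and $(a',\theta',z')$ satisfy $|a-a'|\le\eps$.

Second, both $\theta$ and $\theta'$ now have residual $\cO(\eps)$ for $H_0(a,\cdot)$. Join them by a bridge $(\theta_t)$ in $\Theta$ and bisect in $t$. The endpoints keep their states. At an interior index use the state $(a,\theta_t,z_t)$, with $z_t$ from Lemma \ref{lem:solve}. This leaves two states whose first two components differ by $\cO(\eps)$.

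Third, rename these states as before. Both $z$ and $z'$ have residual $\cO(\eps)$ for $G(\cdot,\theta)$. Join them by a bridge $(z_t)$ in $Z$ and bisect again, using the states $(a,\theta,z_t)$ at interior indices.

We end with two states at distance $\cO(\eps)$ whose defects have opposite signs. Hence $|a-s(x)|=\cO(\eps)$, and $\theta$ has residual $\cO(\eps)$ for $H_0(s(x),\cdot)$. Proposition \ref{prop}(a) gives the remaining KKT conditions. There are $\cO(\log(1/\eps))$ search steps and two bridges, each of cost $\cO(1/\eps)$. No constant depends on a dimension.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}(i)}\label{app:H}
Both lower bounds use $\Theta=[0,1]^m$ and $\mu=C_1\eps$, where $C_1$ is a large constant depending only on $m$. All other constants below are independent of $C_1$.

\paragraph{Discrete Brouwer functions.} Let $[N]=\{1,\dots,N\}$. A map $g:[N]^m\to\{0,\pm e_1,\dots,\pm e_m\}$ is a \emph{Brouwer function} if $c+g(c)\in[N]^m$ for all $c$, and $\|g(c)-g(c')\|_\infty\le1$ whenever $\|c-c'\|_\infty\le1$. Every such map has a zero. For fixed $m\ge2$, any randomized algorithm that finds a zero needs $\Omega(N^{m-1})$ expected queries on some $g$ \cite[Theorem 2.2]{CT}. For $m=1$, the functions $g(c)=\operatorname{sign}(c^*-c)$ give the usual binary search bound $\Omega(\log N)$.

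For $p\in\R^m$, let $\alpha_c(p)$, $c\in[N]^m$, be the multilinear interpolation weights of the projection of $p$ onto $[1,N]^m$. Call $c$ \emph{active} if $\alpha_c(p)>0$. At most $2^m$ points are active. Say that $p$ \emph{matches} $\theta$ if $\theta_i=0$ implies $p_i\le1$, and $\theta_i=1$ implies $p_i\ge N$.

Suppose that $p$ matches $\theta$ and no active point is a zero of $g$. Let $v=\sum_c\beta_cg(c)$, where the weights $\beta_c\ge0$ are supported on active points. Then
\begin{equation}\label{eq:push}
\dist(0,-v+\cN_\Theta(\theta))=\|v\|\ge\frac1{\sqrt m}\sum_c\beta_c .
\end{equation}
Indeed, the boundary condition on $g$ puts $v$ in the tangent cone of $\Theta$ at $\theta$, which gives the equality. No two active points have opposite values, so $\|v\|_1=\sum_c\beta_c$.

\paragraph{The decision problem.} Identify $\R^2$ with $\mathbb C$. Let $x=(\zeta,a,b)$, where $\zeta\in\mathbb C^m$ with $|\zeta_i|\le1$, $a\in[0,1]^m$, and $b$ lies in the unit ball of $\R^m$. Define
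\[
F(x,\theta)=\big(\mu(\zeta-\gamma(\theta)),\ b,\ \theta-a\big),\qquad\gamma_i(\theta)=\exp(\mathrm i\,\theta_i/\mu).
\]
This map is monotone in $x$, bounded and $\cO(1)$-Lipschitz. Test the gap at $y=(\frac12(\zeta+\gamma(\theta)),\theta,b')$ and maximize over $\|b'\|\le1$. Every $\eps$-weak solution then satisfies
\begin{equation}\label{eq:helix}
\tfrac\mu4\|\zeta-\gamma(\theta)\|^2+\|a-\theta\|\le\eps .
\end{equation}

\paragraph{The learning problem.} Let $g$ be a Brouwer function with $N=\lfloor1/(2\mu^2)\rfloor$. Put $\Delta=\max_i|\zeta_i-\gamma_i(\theta)|$ and $\chi=\min\{1,[2-4\Delta]_+\}$. On the relatively open set $\{\Delta<3/4\}$, define
\[
\varphi_i=\theta_i/\mu+\operatorname{Arg}\big(\zeta_i/\gamma_i(\theta)\big),\qquad p_i=(\varphi_i-1)/\mu .
\]
The principal argument has modulus less than $1$ there, so $p$ matches $\theta$ once $\mu\le1/4$. Set
\[
H(x,\theta)=\kappa(\theta-a)-E(x,\theta),\qquad E=\mu\chi\sum_c\alpha_c(p)g(c),
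\]
with $E=0$ where $\Delta\ge1/2$.

We claim that $E$ is $\cO(1)$-Lipschitz. Locally on $\{\Delta<3/4\}$, the function $\varphi_i$ is a fixed branch of $\arg\zeta_i$. It is thus locally independent of $\theta$, and its gradient in $\zeta_i$ has norm $1/|\zeta_i|\le4$. Hence $\mu\sum_c\alpha_c(p)g(c)$ is locally $\cO(1)$-Lipschitz and has norm at most $\mu$. The cutoff $\chi$ is bounded by $1$ and is $\cO(1/\mu)$-Lipschitz. So $E$ is locally $\cO(1)$-Lipschitz everywhere, and convexity of the domain proves the claim. Let $\kappa$ be this uniform Lipschitz bound plus one. Then $H(x,\cdot)$ is $1$-strongly monotone, and Assumption \ref{ass} holds with constants depending only on $m$.

\paragraph{The reduction.} Choose $C_1\ge64$ with $C_1>\sqrt m(\kappa+1)$. At an $\eps$-weak solution, \eqref{eq:helix} gives $\chi=1$ and $\|a-\theta\|\le\eps$. If no point active at $p$ were a zero of $g$, then \eqref{eq:push} would make the learning residual at least $\mu/\sqrt m-\kappa\eps>\eps$. Thus $2^m$ further queries to $g$ find a zero.

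A learning call can be answered with $2^m$ queries to $g$, and a decision call needs none. By repeating until success, an algorithm with $q$ learning calls finds a zero with at most $\frac32\,2^m(q+1)$ expected queries. Since $N=\Theta(\eps^{-2})$, part (i) follows.\qed

\section{Proof of Theorem \ref{thm:lower}(ii)}\label{app:F}
We use a resisting oracle in the manner of Nemirovsky \cite{Nem}. Each value of a Brouwer function is hidden behind its own chain of orthogonal vectors. A query can mix many chains, and the main point is to show that mixing gains nothing.

\paragraph{The instances.} Let $g$ be a Brouwer function with $N=\lfloor1/\mu\rfloor$. Put $P=N^m$, $r=\sqrt{1-\mu}$ and $\delta=2^{-m-2}$. The point $p=\mathbf 1+(N-1)\theta$ matches $\theta$. Write $\alpha(\theta)\in\R^P$ for its weights; this vector is $\cO(1/\mu)$-Lipschitz in $\theta$ in the $\ell_1$ norm. Choose an integer $K\ge\eps^{-m-1}$, polynomial in $1/\eps$, such that
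\[
r^2(1-r^{2K})\ge\tfrac34,\qquad\sqrt\mu\,r^{K+1}/(1-r)\le\delta .
\]
Let $d=(K+2)(P+K)$, and fix $U\in\R^{d\times P}$ with orthonormal columns $b_c$. Call a matrix $W\in\R^{d\times d}$ \emph{admissible} if $\|W\|\le1$, $U^\top W=0$, and the vectors $W^ib_c$, for $0\le i\le K$ and $c\in[N]^m$, are orthonormal. For such $W$ define
\[
v_c=\sqrt\mu\sum_{i=1}^Kr^iW^ib_c,\qquad\Gamma(\xi,\theta)=\sum_c\alpha_c(\theta)\,\psi(\ip{v_c}\xi)\,g(c),
\]
where $\psi(s)=\min\{1,[s/\delta-1]_+\}$. The vectors $v_c$ are orthogonal and $\frac34\le\|v_c\|^2\le1$. Hence $\|\Gamma\|\le1$, and $\Gamma$ is $(1/\delta)$-Lipschitz in $\xi$ and $\cO(1/\mu)$-Lipschitz in $\theta$.

The decision is $x=(t,\xi,y)\in\R^P\times\R^d\times\R^m$, and $X$ is the product of the three centered balls of radius $2$. With $\kappa=m/\delta^2$, set
\[
F(x,\theta)=\Big(\mu(t-\alpha(\theta)),\ \ \xi-rW\xi-\sqrt\mu\,Ut,\ \ \mu\big(y-\tfrac\delta2\Gamma(\xi,\theta)\big)\Big),\qquad H(x,\theta)=\theta-\kappa y .
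\]
Both maps are bounded and Lipschitz with constants depending only on $m$. Since $U^\top W=0$,
\[
r\ip{W\xi}\xi=r\ip{W\xi}{(I-UU^\top)\xi}\le\tfrac{r^2}2\|\xi\|^2+\tfrac12\big(\|\xi\|^2-\|U^\top\xi\|^2\big).
\]
Also $\sqrt\mu\ip{Ut}\xi\le\frac\mu2\|t\|^2+\frac12\|U^\top\xi\|^2$. The first two blocks of $F$ are therefore $\frac\mu2$-strongly monotone in $(t,\xi)$. The cross term from the third block is at most $\frac\mu2\|\xi-\xi'\|\|y-y'\|$. Thus $F(\cdot,\theta)$ is $\frac\mu4$-strongly monotone, and Assumption \ref{ass} holds.

\paragraph{A solution reveals a zero of $g$.} For fixed $\theta$, the zero $x^*$ of $F(\cdot,\theta)$ is given by
\[
t^*=\alpha,\qquad\xi^*=\sqrt\mu\sum_{i\ge0}r^iW^iU\alpha,\qquad y^*=\tfrac\delta2\Gamma(\xi^*,\theta).
\]
The terms of $\xi^*$ with $i\le K$ have a sum of norm at most $1$, and the remaining terms have a sum of norm at most $\delta$. So $x^*\in X$. Some $c$ has $\alpha_c\ge2^{-m}=4\delta$. For this $c$ we get $\ip{v_c}{\xi^*}\ge\frac34\alpha_c-\delta\ge2\delta$, and hence $\psi(\ip{v_c}{\xi^*})=1$.

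Let $(x,\theta)$ be an $\eps$-weak solution. Testing the gap at $(x+x^*)/2$ gives $\frac\mu{16}\|x-x^*\|^2\le\eps$. With $C_1=64\kappa^2$ this implies $\kappa\|y-y^*\|\le\frac12$. If no active point were a zero of $g$, then \eqref{eq:push} would yield
\[
\dist(0,H(x,\theta)+\cN_\Theta(\theta))\ge\kappa\cdot\frac\delta2\cdot\frac{4\delta}{\sqrt m}-\|\theta\|-\frac12\ge\sqrt m-\frac12>\eps .
\]
So $2^m$ queries to $g$ find a zero from the output.

\paragraph{The resisting oracle.} Suppose that a deterministic algorithm solves all these instances with at most $q$ decision calls. We may assume $q\le K$, since otherwise there is nothing to prove. We simulate the algorithm while building $W$.

Maintain subspaces $\mathcal D\subseteq V\subseteq\R^d$ and a matrix $S$. Initially $V=\operatorname{range}U$, $\mathcal D=\{0\}$ and $S=0$. When a call has middle component $\xi$, first add $\xi$ to $V$. If $\xi\notin\mathcal D$, let $a$ be the normalized component of $\xi$ orthogonal to $\mathcal D$, and choose a unit vector $a'\perp V$. Add $a$ to $\mathcal D$, add $a'$ to $V$, and add $a'a^\top$ to $S$.

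Thus $S=\sum_ka_k'a_k^\top$, where each of the families $(a_k)$ and $(a'_k)$ is orthonormal, and $a_k'\perp a_j$ for $j\le k$. It follows that $S$ is isometric on $\mathcal D$, vanishes on $\mathcal D^\perp$, and satisfies $U^\top S=0$ and $S^i=0$ for $i>\operatorname{rank}S$.

After the algorithm stops or has made $q$ calls, perform $K$ extra rounds. In each round, apply the same update to every vector in a basis of the space $V$ at the start of that round. A round raises $\dim V$ by $\dim V-\dim\mathcal D$. This difference is at most $P+q$ and does not change during the extra rounds, so $d$ is large enough. Let $W$ be the final $S$. The vectors $W^ib_c$ with $i<K$ lie in the final $\mathcal D$. For $i\le j\le K$ we therefore have $\ip{W^ib_c}{W^jb_{c'}}=\ip{b_c}{W^{j-i}b_{c'}}$, and $W$ is admissible.

Consider $V,\mathcal D,S$ just after the update for one of the algorithm's calls. Every later term $a'a^\top$ has $a\perp\mathcal D$ and $a'\perp V$. Hence $W\xi=S\xi$ and $\Pi_VW=S=S\Pi_V$. Since $\operatorname{rank}S\le K$, this gives
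\begin{equation}\label{eq:proj}
\Pi_Vv_c=\sqrt\mu\sum_{i\ge1}r^iS^ib_c=\sqrt\mu\,(M-I)b_c,\qquad M\triangleq(I-rS)^{-1}.
\end{equation}
In particular, $\ip{v_c}\xi$ is known at the time of the call. Say that $c$ is \emph{exposed} if $\|\Pi_Vv_c\|>\delta/2$. If $c$ is not exposed, then $\psi(\ip{v_c}\xi)=0$, because $\xi\in V$ and $\|\xi\|\le2$. We can thus answer each call exactly as the final instance does, while querying $g$ only at exposed points. An exposed point stays exposed, since $V$ only grows.

\paragraph{Counting exposed points.} Take $V$ and $S$ after the algorithm's last call, and regard $S$ and $M$ as operators on $V$. Let $k=\operatorname{rank}S\le q$. Direct expansion gives the Poisson kernel identity
\[
M(I-r^2SS^\top)M^\top=M+M^\top-I .
\]
As $S$ is nilpotent, the right side has trace $\dim V$. The operator $E=I-SS^\top$ is an orthogonal projector of rank $\dim V-k$, and $E\preceq I-r^2SS^\top$. Thus $\|ME\|_F^2\le\dim V$. The range of $M-I$ is contained in that of $S$, which is orthogonal to the range of $E$. Therefore
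\[
\|(M-I)E\|_F^2=\|ME\|_F^2-\|E\|_F^2\le k .
\]
The vectors $b_c$ are orthonormal and lie in the range of $E$. By \eqref{eq:proj},
\[
\sum_c\|\Pi_Vv_c\|^2\le\mu k\le\mu q .
\]
So at most $4\mu q/\delta^2$ points are exposed.

The simulation finds a zero of any Brouwer function with at most $4\mu q/\delta^2+2^m$ queries. This number must be $\Omega(N^{m-1})$ for $m\ge2$ and $\Omega(\log N)$ for $m=1$. Since $\mu=\Theta(\eps)$ and $N=\Theta(1/\eps)$, part (ii) follows.\qed

\end{document}
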